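# Spectrum-dependent bounds for stochastic Lanczos quadrature: the optimal Wasserstein rate on every set of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how fast stochastic Lanczos quadrature converges in Wasserstein distance on large matrices whose eigenvalues lie in an arbitrary compact set. The rate is the value of a polynomial min-max problem on that set. It replaces the term $(\lambda_{\max}-\lambda_{\min})/s$ in the spectrum approximation theorem of Chen, Trogdon, and Ubaru. No matrix-vector algorithm attains a better rate, even if it is told the set. We also give a sampling bound whose leading term has the correct order for every real symmetric matrix. As consequences, outlying eigenvalues cost a constant number of Lanczos steps each, with no logarithms or gap conditions, and the rate on a union of intervals is set by the minimum of its equilibrium density.

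## 1. Introduction

Let $\mathbf A$ be an $n\times n$ Hermitian matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. We study the approximation of its cumulative empirical spectral measure (CESM)
$$\Phi(x)=\frac1n\sum_{i=1}^n \mathbb 1(\lambda_i\le x)$$
from matrix-vector products. Stochastic Lanczos quadrature (SLQ) and the Jackson-damped kernel polynomial method (KPM) both fit the following template from [CTU22].

**Algorithm 1.1.**

1. Draw independent vectors $\mathbf v_1,\dots,\mathbf v_m$ uniformly from the unit sphere of $\mathbb R^n$. They define the weighted CESMs $\Psi_\ell(x)=\mathbf v_\ell^*\mathbb 1(\mathbf A\le x)\mathbf v_\ell$.
2. From the moments of $\Psi_\ell$ through degree $s$, form a quadrature rule $[\Psi_\ell]_s^\circ$. Here $\circ=\mathrm g$ denotes Gaussian quadrature (SLQ) and $\circ=\mathrm d$ denotes the damped Chebyshev expansion (KPM).
3. Return the average $\langle[\Psi_\ell]^\circ_s\rangle$.

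The standard guarantees for this algorithm depend on the spectrum only through its two endpoints. In practice SLQ converges much faster when the spectrum has gaps, clusters, or outliers. The purpose of this paper is to find the quantity that governs this acceleration for every set of eigenvalues.

### 1.1. Notation

The set of eigenvalues of $\mathbf A$ is $\Lambda$, and $\Delta=\lambda_{\max}-\lambda_{\min}$. We assume $\Delta>0$. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|f\|_E=\sup_E|f|$, and $\langle\cdot\rangle$ averages over $\ell=1,\dots,m$. The Wasserstein distance between distribution functions is
$$d_{\mathrm W}(\Upsilon_1,\Upsilon_2)=\int|\Upsilon_1-\Upsilon_2|\,dx=\sup_{f\text{ 1-Lipschitz}}\int f\,d(\Upsilon_1-\Upsilon_2).$$
The letter $E$ denotes a nonempty compact subset of $\mathbb R$. The letters $c,C$ denote positive absolute constants that may change from line to line. Arithmetic is exact.

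## 2. Background

### 2.1. Past theoretical analysis

Building on [CTU21, BKM22], Chen, Trogdon, and Ubaru [CTU22] proved that both versions of Algorithm 1.1 have Wasserstein error at most $\varepsilon\Delta$, with probability at least $1-\delta$, when
$$s\ge\frac{36}{\varepsilon},\qquad m\ge \frac{C(\ln s+1)^2}{n\varepsilon^2}\ln\frac{2s}{\delta}.\tag{2.1}$$
The weighted Chebyshev moment inequality of [MMRS25] gives sharper control of the sampling error; see also the treatment of SLQ in [EKN26, §9]. These results rest on approximation over a single interval. The authors of [CTU22] ask for spectrum-dependent bounds and for stopping criteria. An a posteriori bound appears in [CTU21].

The closest spectrum-dependent result we know is due to Bhattacharjee, Jayaram, Musco, Musco, and Ray [BJM+25, Theorem 3]. Let $g_{\min}$ be the least relative gap among the top $q$ singular values. They show that single-vector SLQ with
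$$O\Big(q\log\frac1{g_{\min}}+\frac1\varepsilon\log\frac{n\sigma_1}{\delta\sigma_{q+1}}\Big)\tag{2.2}$$
steps has, with probability at least $1-\delta$, error at most
$$\varepsilon\sigma_{q+1}+\frac{C\log(n/\varepsilon)\log(1/\varepsilon)}{\sqrt n}\sigma_{q+1}+\frac{Cq\log(1/\varepsilon)\sqrt{\log(q/\delta)}}{n}\sigma_1.\tag{2.3}$$
This accounts for large outliers, but not for gaps or clusters inside the spectrum.

In approximation theory, Jackson-type theorems on sufficiently regular subsets of the line are expressed through the Green function; see the survey [And06]. Spectra are finite sets, so we need a description that assumes no regularity.

### 2.2. Our contributions

We introduce the *resolution* $r_N(E)$ of a set at degree $N$ (Definition 3.1) and prove the following.

- **Upper bound (Theorem 3.5).** After $2N$ Lanczos steps, the quadrature error of SLQ is at most $35\,r_N(\Lambda)$. Always $r_N(\Lambda)\le\Delta/(2N)$, and it can be arbitrarily smaller. The sampling term also adapts to the spectrum.
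- **Optimality (Theorem 3.11).** For every $E$, every algorithm using $k$ products has error at least $c\,r_{24k}(E)$ on some large matrix with eigenvalues in $E$.
- **Outliers (Corollary 4.2).** The step count (2.2) drops to $O(q+1/\varepsilon)$. For fixed $\delta$, the logarithms in (2.3) disappear and the factor $q$ becomes $\sqrt q$.
- **Gaps (Theorem 4.4).** For a union of intervals we evaluate $r_N$ up to constants that do not depend on the number of intervals.

### 2.3. Other algorithms

Using more vectors for the low-degree moments reduces the worst-case cost when $n\ll\varepsilon^{-2}$ [MMRS25]. We do not pursue that modification. Explicit deflation gives error $\varepsilon\sigma_{q+1}+\sigma_1/\mathrm{poly}(n)$ with $O(q\log n+1/\varepsilon)$ products for large $n$, while error $\varepsilon\sigma_{q+1}$ requires $\Omega(q+1/\varepsilon)$ products [BJM+25, Theorems 1 and 2]. Corollary 4.3 removes the logarithm and the additive term, at constant failure probability.

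### 2.4. Quadrature rules and Chebyshev polynomials

With $k$ Lanczos steps one obtains $[\Psi]_s^{\mathrm g}$ for $s=2k-1$. It is a probability distribution on $[\lambda_{\min},\lambda_{\max}]$ with the same moments as $\Psi$ through degree $s$. If Lanczos terminates early, it equals $\Psi$.

The rule $[\Psi]^{\mathrm d}_s$ integrates $f$ by integrating its Jackson-damped Chebyshev expansion on $[\lambda_{\min},\lambda_{\max}]$ against $\Psi$. For 1-Lipschitz $f$ this expansion has uniform error at most $3\Delta/s$, by Jackson's theorem as stated in [CTU22]. Hence
$$d_{\mathrm W}(\Psi,[\Psi]_s^\circ)\le 6\Delta/s,\qquad\circ\in\{\mathrm g,\mathrm d\}.\tag{2.4}$$

The Christoffel function of a distribution $\Upsilon$ is
$$\chi_d(\Upsilon,x)=\inf\Big\{\int|p|^2\,d\Upsilon:\ \deg p\le d,\ p(x)=1\Big\},\qquad x\in\mathbb R.$$
Allowing complex coefficients does not change the infimum. We use the classical Chebyshev–Markov–Stieltjes inequalities [Akh65, §2.5] in the following form.

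**Lemma 2.1.** *If two compactly supported probability distributions have the same moments through degree $2d$, then $|\Upsilon_1(x)-\Upsilon_2(x)|\le\chi_d(\Upsilon_1,x)$ for almost every $x$.*

(If $\Upsilon_1$ has at most $d$ support points, the moments force $\Upsilon_2=\Upsilon_1$.)

Suppose $E$ has more than $N$ points. By its *Chebyshev polynomial* $T$ of degree $N$ we mean the monic polynomial of least norm on $E$, rescaled so that $\|T\|_E=1$. By the alternation theorem, $T$ takes the values $\pm1$ alternately at points $y_0<\dots<y_N$ of $E$. In particular its zeros are real and simple.

## 3. Main bounds

**Definition 3.1.** The *resolution* of $E$ at degree $N$ is
$$r_N(E)=\inf_P\ \frac{\|P\|_E}{\min\{|P'(z)|:P(z)=0\}},$$
where $P$ ranges over real polynomials with $1\le\deg P\le N$ whose zeros are all real and simple.

The resolution is nonincreasing in $N$, nondecreasing in $E$, and scales like a length. It vanishes if $E$ has at most $N$ points. The classical Chebyshev polynomial $T_N$ has $|T_N'|\ge N$ at its zeros, so $r_N([a,b])\le(b-a)/(2N)$.

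The sampling error is governed by
$$J=\int\sqrt{\Phi(x)(1-\Phi(x))}\,dx\le\frac\Delta2,$$
a functional that plays the same role for empirical measures [BL19].

**Lemma 3.2.** *Let $\delta\in(0,1)$ and $\gamma=\ln(2/\delta)/(nm)$. With probability at least $1-\delta$,*
$$d_{\mathrm W}(\Phi,\langle\Psi_\ell\rangle)\le 2J\sqrt\gamma+4\Delta\gamma.$$

*Proof.* Fix $x\in(\lambda_{\min},\lambda_{\max})$. Put $V=\Phi(x)(1-\Phi(x))>0$ and $X(x)=\langle\Psi_\ell(x)\rangle-\Phi(x)$. Let $\mathbf B$ be the entrywise real part of $\mathbb 1(\mathbf A\le x)-\Phi(x)\mathbf I$. It is symmetric and traceless, with $\|\mathbf B\|_2\le1$ and $\|\mathbf B\|_F^2\le nV$. Moreover $X(x)=\langle\mathbf v_\ell^*\mathbf B\mathbf v_\ell\rangle$.

A standard Gaussian vector $\mathbf g$ has uniform direction $\mathbf v$, independent of its length, and $\mathbb E\|\mathbf g\|^2=n$. Use Jensen's inequality, and then the bound $-\frac12\ln(1-2a)\le a+a^2/(1-2|a|)$ on each eigenvalue $a$ of $\tau\mathbf B/n$. For $|\tau|<n/2$ this gives
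$$\mathbb E e^{\tau\mathbf v^*\mathbf B\mathbf v}\le\mathbb E e^{\tau\mathbf g^*\mathbf B\mathbf g/n}\le\exp\Big(\frac{\tau^2V/n}{1-2|\tau|/n}\Big).$$
By independence, for $0<t<nm/2$,
$$\mathbb E e^{t|X(x)|}\le2\exp\Big(\frac{t^2V/(nm)}{1-2t/(nm)}\Big).$$
Set $u=\ln(2/\delta)$, $b(x)=\sqrt{V\gamma}+2\gamma$, and $t=u/b(x)$. The exponent on the right equals $u\sqrt{V\gamma}/b(x)\le u$.

The integral of $b$ over $(\lambda_{\min},\lambda_{\max})$ is $\beta=J\sqrt\gamma+2\Delta\gamma$. Jensen's inequality for the density $b/\beta$ gives
$$\mathbb E\exp\Big(\frac u\beta\int|X|\,dx\Big)\le\int\frac{b}{\beta}\,\mathbb E e^{u|X|/b}\,dx\le2e^u.$$
By Markov's inequality, $\int|X|\,dx>2\beta$ with probability at most $2e^{-u}=\delta$. ∎

For the quadrature error, we first show that the slopes of a polynomial at its zeros control it off the real axis.

**Lemma 3.3.** *If a nonconstant real polynomial $P$ has only real zeros and $|P'|\ge1$ at each of them, then $|P(x+it)|\ge t$ for all $x\in\mathbb R$ and $t>0$.*

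*Proof.* Let $\zeta=x+it$. Suppose first that $z\le x\le z'$ for consecutive zeros $z<z'$, and write $P(y)=(y-z)(y-z')Q(y)$. The zeros of $Q$ are real and lie outside $[z,z']$, so $\ln|Q|$ is concave on that interval. Therefore
$$|Q(\zeta)|\ge|Q(x)|\ge\min\{|Q(z)|,|Q(z')|\}\ge\frac1{z'-z}.$$
Computing the area of the triangle with vertices $z,z',\zeta$ in two ways gives $|\zeta-z||\zeta-z'|\ge t(z'-z)$. Multiplying the two bounds proves the claim.

Otherwise all zeros lie on one side of $x$. Let $z$ be the nearest one and write $P(y)=(y-z)Q(y)$. Then $|Q(\zeta)|\ge|Q(x)|\ge|Q(z)|\ge1$ and $|\zeta-z|\ge t$. ∎

The key lemma turns this one polynomial into a test polynomial for the Christoffel function at every real point. This includes points in gaps of the spectrum, where Gaussian nodes may lie.

**Lemma 3.4.** *For every probability distribution $\Upsilon$ supported on $E$,*
$$\int_{\mathbb R}\chi_{2N-1}(\Upsilon,x)\,dx\le35\,r_N(E).$$

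*Proof.* Take $P$ as in Definition 3.1, scaled so that the denominator is $1$, and let $\eta>\|P\|_E$. Fix $x\in\mathbb R$ and set
$$M=\max\{\eta,|P(x)|\},\qquad w=x+4iM.$$
Lemma 3.3 gives $|P(w)|\ge4M$. The function
$$h(y)=\frac{P(y)-P(w)}{P(x)-P(w)}\cdot\frac{x-w}{y-w}\tag{3.1}$$
is a polynomial of degree at most $N-1$ with $h(x)=1$. For $y\in E$,
$$|h(y)|\le\frac{|P(w)|+M}{|P(w)|-M}\cdot\frac{4M}{|y-w|}\le\frac53\cdot\frac{4M}{|y-w|}.$$
Let $p_x=h$ if $M=\eta$, and $p_x=hP/P(x)$ otherwise. In the second case the extra factor has modulus at most $\eta/M$ on $E$. So in both cases $\deg p_x\le2N-1$, $p_x(x)=1$, and
$$|p_x(y)|^2\le\frac{25}9\cdot\frac{16\eta^2}{(y-x)^2+16\eta^2},\qquad y\in E.\tag{3.2}$$
For each $y$, the integral of the right side over $x$ is $100\pi\eta/9<35\eta$. Integrate (3.2) against $d\Upsilon(y)\,dx$ and take the infimum over $\eta$ and $P$. ∎

### 3.1. Spectrum approximation

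These lemmas combine into the main theorem.

**Theorem 3.5.** *Let $\delta\in(0,1)$ and $\gamma=\ln(2/\delta)/(nm)$. With probability at least $1-\delta$, the output of SLQ satisfies*
$$d_{\mathrm W}\big(\Phi,\langle[\Psi_\ell]_s^{\mathrm g}\rangle\big)\le35\,r_N(\Lambda)+2J\sqrt\gamma+4\Delta\gamma\tag{3.3}$$
*simultaneously for all $N\ge1$ and all $s=2k-1$ with $k\ge2N$.*

*On the same event, both SLQ and KPM satisfy (3.3) at every degree $s$ with the first term replaced by $6\Delta/s$. In particular, for $\varepsilon\in(0,1]$, the conditions (2.1) can be replaced by*
$$s\ge\frac{12}\varepsilon,\qquad m\ge\frac{16}{n\varepsilon^2}\ln\frac2\delta.$$

*Proof.* By the triangle inequality,
$$d_{\mathrm W}\big(\Phi,\langle[\Psi_\ell]^\circ_s\rangle\big)\le d_{\mathrm W}(\Phi,\langle\Psi_\ell\rangle)+\big\langle d_{\mathrm W}(\Psi_\ell,[\Psi_\ell]^\circ_s)\big\rangle.$$
Lemma 3.2 bounds the first term on an event that does not depend on $s$. Each $\Psi_\ell$ is supported on $\Lambda$, and for $k\ge 2N$ its Gaussian rule matches its moments through degree $4N-2$. So Lemmas 2.1 and 3.4 bound the second term by $35\,r_N(\Lambda)$. Using (2.4) instead gives the second assertion. Under the last two conditions $\gamma\le\varepsilon^2/16$, so the error is at most $\Delta(\varepsilon/2+\varepsilon/4+\varepsilon^2/4)\le\varepsilon\Delta$. ∎

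**Remark 3.6 (a stopping rule).** Until Lanczos terminates, $\chi_{k-1}(\Psi_\ell,x)=1/\sum_{j<k}p_j(x)^2$, where the $p_j$ are the orthonormal polynomials given by the Lanczos coefficients. Stop each run when it terminates or when the integral of this function is at most $\eta$. Lemma 2.1 certifies quadrature error at most $\eta$ without any information about $\Lambda$. By Lemma 3.4, the run stops within $2N$ steps whenever $35\,r_N(\Lambda)\le\eta$.

### 3.2. Optimality

The factor $J/\sqrt{nm}$ in (3.3) is necessary for each individual matrix.

**Proposition 3.7.** *If $\mathbf A$ is real symmetric, then $\mathbb E\,d_{\mathrm W}(\Phi,\langle\Psi_\ell\rangle)\ge J\sqrt{2/(15(n+2)m)}$.*

*Proof.* Use the notation from the proof of Lemma 3.2. The variable $\Psi_\ell(x)$ has a beta distribution with parameters $a=n\Phi(x)/2$ and $a'=n/2-a$ [CTU21, Lemma 1], both at least $1/2$. Its variance is $2V/(n+2)$, and its excess kurtosis is at most $6/\min\{a,a'\}\le12$. Averaging divides both by $m$, so $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/15)^{1/2}$. Now integrate over $x$. ∎

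To show that the resolution is also necessary, we need a criterion that bounds it from above.

**Lemma 3.8.** *Let $\eta>0$. Suppose that for every $x\in\mathbb R$ there is a complex polynomial $p_x$ of degree at most $N-1$ with*
$$p_x(x)=1,\qquad|y-x|\,|p_x(y)|\le\eta\quad\text{for all }y\in E.$$
*Then $r_N(E)\le\eta$.*

*Proof.* We may assume $E$ has more than $N$ points. Let $T$ be its Chebyshev polynomial of degree $N$, and suppose $|T'(z)|<1/\eta$ at a zero $z$. Put $Q(y)=T'(z)(y-z)\operatorname{Re}p_z(y)$, so that $\|Q\|_E<1$. Then $T-Q$ strictly alternates in sign at $N+1$ points and has degree at most $N$, so all its zeros are simple. But $T-Q$ and its derivative both vanish at $z$. This contradiction shows that $|T'|\ge1/\eta$ at every zero of $T$. ∎

Combined with (3.2), this proof shows that the Chebyshev polynomial of $E$ of degree $2N$ has ratio at most $\frac{20}3r_N(E)$ in Definition 3.1. Up to constants, the resolution can therefore be read off from the Chebyshev polynomials of $E$.

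Next we compare the resolution with the best approximation error for Lipschitz functions on $E$ alone,
$$\mathcal E_N(E)=\sup_{f\text{ 1-Lipschitz}}\ \min_{\deg Q\le N}\|f-Q\|_E.$$

**Lemma 3.9.** *For every $E$ and $N\ge1$, we have $r_{6N}(E)\le C\,\mathcal E_N(E)$.*

*Proof.* Let $\eta>\mathcal E_N(E)$. If $E$ has diameter less than $4\eta$, then $r_1(E)\le2\eta$ and we are done. Otherwise we verify the hypothesis of Lemma 3.8, with degree $6N-1$ and bound $C\eta$.

Fix $x\in\mathbb R$. Among pairs $a,b\in E$ with $b-a\ge4\eta$, choose one minimizing $D=\max\{|a-x|,|b-x|\}$. Then $D\ge2\eta$. Call $y\in E$ *near* if $|y-x|<D$, and *far* otherwise. By minimality, any two near points are less than $4\eta$ apart.

*Step 1: a polynomial that decays at scale $D$.* Put $\beta=(b-a)/2\ge2\eta$. Truncate the function $y-(a+b)/2$ to the range $[-\beta,\beta]$, and approximate the result within $\eta$ on $E$ by a real polynomial $Q_0$ of degree at most $N$. Then $Q_0$ has a zero $\xi\in(a,b)$, and
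$$\|Q_0\|_E\le\beta+\eta\le3(\beta-\eta)\le3|Q_0(a)|.$$
Replace each zero of $Q_0$ in the upper half-plane by its conjugate, which preserves the modulus on $\mathbb R$. After rescaling we have a complex polynomial $Q$ with $\|Q\|_E=1$ and $|Q(a)|\ge1/3$, for which
$$t\mapsto\frac{|Q(a+it)|}{|a+it-\xi|}$$
is nondecreasing on $t\ge0$. Since $|a-\xi|\le2D$, the points $w_1=a+12iD$ and $w_2=a+42iD$ satisfy
$$|Q(w_1)|\ge2,\qquad|Q(w_2)|\ge3|Q(w_1)|.$$
At least one $w\in\{w_1,w_2\}$ has $|Q(x)-Q(w)|\ge|Q(w)|/2$. Otherwise we would have $|Q(w_2)|/2<|Q(x)|<3|Q(w_1)|/2$.

Define $h$ by (3.1), with this $w$ and with $Q$ in place of $P$. Then $\deg h\le N-1$ and $h(x)=1$. Since $|x-w|\le43D$ and $|y-w|\ge(D+|y-x|)/2$,
$$|h(y)|\le\frac{3|x-w|}{|y-w|}\le\frac{258D}{D+|y-x|},\qquad y\in E.$$

*Step 2: the far points.* The function $f(y)=(y-x)/\max\{D,|y-x|\}^2$ is $D^{-2}$-Lipschitz. Choose $Q_1$ of degree at most $N$ with $\|f-Q_1\|_E\le\eta/D^2$, and set $U(y)=1-(y-x)Q_1(y)$. Then $|U(y)|\le\eta|y-x|/D^2$ at far points and $|U(y)|\le3/2$ at near points. So $p=Uh^2$ has degree at most $3N-1$, satisfies $p(x)=1$, and obeys
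$$|p(y)|\le\frac{C_0\eta}{|y-x|}\ \ \text{at far points},\qquad|p(y)|\le C_0\ \ \text{at near points},$$
with $C_0$ absolute.

*Step 3: the near points.* If every near point is within $5\eta$ of $x$, take $p_x=p$. Otherwise choose a near point $y_*$ with $|y_*-x|>5\eta$, and take
$$p_x(y)=p(y)^2\,\frac{y-y_*}{x-y_*}.$$
This has degree at most $6N-1$. A near point $y$ has $|y-y_*|<4\eta$ and $|y-x|\le2|x-y_*|$, so $|y-x||p_x(y)|\le8C_0^2\eta$. A far point has $|y-y_*|\le2|y-x|$, so $|y-x||p_x(y)|\le C_0^2\eta$.

Apply Lemma 3.8 and let $\eta$ decrease to $\mathcal E_N(E)$. ∎

The passage from polynomial inapproximability to a query lower bound follows the plan of [CDL+24, DEM26]. Moment-matching pairs on an interval appear in [KV17]. We import the block Krylov reduction of Chewi, de Dios Pont, Li, Lu, and Narayanan.

**Lemma 3.10** ([CDL+24]). *Let $\mathbf A=\mathbf U\mathbf D\mathbf U^*$, with $\mathbf D$ real diagonal and $\mathbf U$ Haar orthogonal. Let $\mathbf G$ be an independent $n\times k$ standard Gaussian matrix, where $k^2<n$. For every deterministic adaptive algorithm making $k$ products with $\mathbf A$, there is a procedure, not depending on $\mathbf D$, that takes $\mathbf K=[\mathbf G,\mathbf A\mathbf G,\dots,\mathbf A^k\mathbf G]$ and returns a sequence with the same law as the algorithm's queries and responses.*

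**Theorem 3.11.** *There is an absolute constant $c>0$ with the following property. Fix $E$ and $k\ge1$, and let $n$ be sufficiently large in terms of $E$ and $k$. Consider any randomized adaptive algorithm, possibly depending on $E$, that makes at most $k$ products and returns a distribution function $\widehat\Phi$. Then for some real symmetric $n\times n$ matrix with all eigenvalues in $E$,*
$$\mathbb P\big[d_{\mathrm W}(\Phi,\widehat\Phi)\ge c\,r_{24k}(E)\big]>\tfrac13.$$

*Proof.* Let $\theta=\mathcal E_{4k}(E)$. By Lemma 3.9 it suffices to prove the claim with threshold $\theta/3$, and we may assume $\theta>0$.

Choose a 1-Lipschitz $f$ whose best approximation error on $E$ at degree $4k$ is at least $\theta/2$. The error of the best approximation alternates at $4k+2$ points of $E$. The divided difference on these points has weights of alternating sign and annihilates polynomials of degree at most $4k$. Scaled to have total variation $2$, it is a difference $\mu_1-\mu_2$ of probability measures on $E$. These have common moments $M_0,\dots,M_{4k}$, and
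$$d_{\mathrm W}(\mu_1,\mu_2)\ge\Big|\int f\,d(\mu_1-\mu_2)\Big|\ge\theta.$$

For $i=1,2$, let $\mathbf D_i$ be the $n\times n$ diagonal matrix whose entries are the atoms $\lambda$ of $\mu_i$, with multiplicities $n_\lambda=n\mu_i(\lambda)+O(1)$. Put $\mathbf A_i=\mathbf U\mathbf D_i\mathbf U^*$. For large $n$ their CESMs satisfy $d_{\mathrm W}(\Phi_1,\Phi_2)>2\theta/3$.

The law of $\mathbf K$ is invariant under left multiplication by orthogonal matrices. So its conditional law given $\mathbf K^*\mathbf K$ does not depend on $i$. Condition on the algorithm's internal randomness and apply Lemma 3.10. The total variation distance between the two output laws is then at most the distance between the laws of $(\mathbf G^*\mathbf A_i^j\mathbf G)_{j=0}^{2k}$ for $i=1,2$. Jointly in $j$,
$$\frac{\mathbf G^*\mathbf A_i^j\mathbf G-nM_j\mathbf I}{\sqrt n}\overset{d}=\sum_\lambda\lambda^j\,\frac{\mathbf W_\lambda-n\mu_i(\lambda)\mathbf I}{\sqrt n},\tag{3.4}$$
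where the $\mathbf W_\lambda$ are independent $k\times k$ Wishart matrices with $n_\lambda$ degrees of freedom.

For fixed $k$, the matrix $(\mathbf W_\lambda-n_\lambda\mathbf I)/\sqrt{n_\lambda}$ converges in total variation to a Gaussian orthogonal ensemble matrix $\mathbf Z_\lambda$ [BDER16]. The $O(1)$ rounding changes the centering and scale by $o(1)$. Hence (3.4) converges in total variation to
$$\Big(\sum_\lambda\lambda^j\sqrt{\mu_i(\lambda)}\,\mathbf Z_\lambda\Big)_{j=0}^{2k}.$$
This is a centered Gaussian family whose covariance depends only on $M_0,\dots,M_{4k}$. It is therefore the same for $i=1,2$. So the distance between the output laws tends to zero, uniformly over algorithms.

Suppose the error were below $\theta/3$ with probability at least $2/3$ on every matrix with eigenvalues in $E$. Then the event $d_{\mathrm W}(\Phi_1,\widehat\Phi)<\theta/3$ would have probability at least $2/3$ under $\mathbf A_1$ and at most $1/3$ under $\mathbf A_2$. This is impossible for large $n$. ∎

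Suppose, then, that a method designed for $E$ attains error $\eta$ with $k$ products, with probability $2/3$, on all large matrices with eigenvalues in $E$. By Theorems 3.5 and 3.11, SLQ with one vector and $48k$ steps attains error $C\eta$ on that class as $n\to\infty$, without knowing $E$. This applies in particular to KPM with a reference measure tailored to $E$, as proposed in [CTU22].

## 4. Examples

We now evaluate the resolution for several kinds of structured spectra.

### 4.1. Outlying eigenvalues

Placing polynomial zeros at outliers is a classical device for conjugate gradients [AL86]. Here the polynomial must also localize near each outlier, however closely the outliers are spaced.

**Proposition 4.1.** *If $E$ is the union of $[a,b]$ and at most $q$ further points, then $r_N(E)\le18(b-a)/N$ for all $N\ge12(q+1)$.*

*Proof.* The case $a=b$ is trivial, so assume $[a,b]=[-1,1]$. Let $M$ be the largest odd integer with $3M+6q\le N$. Then $M\ge N/6$. Fix $x\in\mathbb R$, write $t=y-x$, and define
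$$p(y)=\frac{6\,T_M(t/6)}{t\,T_M'(0)}\prod_{\lambda}\Big(1-\frac{t^2}{(\lambda-x)^2}\Big).$$
The product runs over the outliers $\lambda$ with $|\lambda-x|>6$. Then $p(x)=1$, $p$ vanishes at those outliers, and $|t\,p(y)|\le6/M$ for $|t|\le6$. If $|x|\le5$, these cases cover $E$, and we take $p_x=p$.

If $|x|>5$, take
$$p_x(y)=p(y)\,(1-t^2/x^2)^{M+2q}.$$
The new factor has modulus at most $1$ for $|t|\le6$. It remains to treat $y\in[-1,1]$ with $|t|>6$. Since $|T_M(u)|\le|2u|^M$ for $|u|\ge1$, at such points
$$|t\,p(y)|\le\frac6M\Big(\frac{|t|}3\Big)^{M+2q},\qquad\frac{|t|}3\le\frac{2|x|}5,\qquad\Big|1-\frac{t^2}{x^2}\Big|=\frac{|y||2x-y|}{x^2}\le\frac{11}{5|x|}.$$
Thus $|t\,p_x(y)|\le6/M$ on all of $E$. As $\deg p_x\le3M+6q-1$, Lemma 3.8 gives $r_N(E)\le6/M\le36/N$. ∎

**Corollary 4.2.** *Let $0\le q<n$, $\varepsilon\in(0,1)$, and $u=\ln(2/\delta)$. With one vector and $O(q+1/\varepsilon)$ steps, SLQ has error at most*
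$$\varepsilon\sigma_{q+1}+2\sqrt{\frac un}\,\sigma_{q+1}+\frac{4\sqrt{qu}+8u}{n}\,\sigma_1$$
*with probability at least $1-\delta$.*

*Proof.* Use Proposition 4.1 with $[a,b]=[-\sigma_{q+1},\sigma_{q+1}]$ and $N\ge\max\{12(q+1),1260/\varepsilon\}$. Outside $[a,b]$ we have $\Phi(1-\Phi)\le q/n$, so $J\le\sigma_{q+1}+\Delta\sqrt{q/n}$. Insert these bounds and $\Delta\le2\sigma_1$ into (3.3). ∎

One round of sketching removes the dependence on $\sigma_1$.

**Corollary 4.3.** *Let $\mathbf A$ be real symmetric, $q\ge2$, $\varepsilon\in(0,1)$, and $n\ge Cq/\varepsilon^2$. Then $O(q+1/\varepsilon)$ products suffice for Wasserstein error $\varepsilon\sigma_{q+1}$ with probability at least $0.9$.*

*Proof.* Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf A\mathbf G$, where $\mathbf G$ is standard Gaussian with $2q+1$ columns. Put $F=\|(\mathbf I-\boldsymbol\Pi)\mathbf A\|_F$. By [HMT11, Theorem 10.5], $\mathbb EF\le(2\sum_{j>q}\sigma_j^2)^{1/2}$. So $F\le20\sqrt{2n}\,\sigma_{q+1}$ with probability at least $0.95$.

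Split $\mathbf A$ into blocks according to $\boldsymbol\Pi$. Deleting the off-diagonal blocks changes $\mathbf A$ by at most $2\sqrt{2q+1}\,F$ in nuclear norm. By Lidskii's inequality, this moves the CESM by $O(\sigma_{q+1}\sqrt{q/n})$ in Wasserstein distance.

The block on the range of $\boldsymbol\Pi$ is found exactly with at most $2q+1$ more products. The other diagonal block has dimension at least $n/2$, norm at most $F$, and $(q+1)$st singular value at most $\sigma_{q+1}$. Corollary 4.2 with $\delta=0.05$ approximates its CESM within $\varepsilon\sigma_{q+1}/2+O(\sigma_{q+1}\sqrt{q/n})$. Average the two distributions with weights proportional to the block dimensions. ∎

### 4.2. Gaps

Let $E$ be a finite union of disjoint compact intervals, each of length at least $h>0$. Let $\omega$ be its equilibrium measure, with density $\omega'$, and define the *effective width*
$$L=1\big/\inf_{\operatorname{int}E}\omega'.$$
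For example, $L=\pi$ for $[-1,1]$, and $L=\pi(1-a)$ for $[-1,-a]\cup[a,1]$. Potential theory is a standard source of asymptotic rates for Krylov methods [DTT98]. The following estimate holds at finite $N$, with constants independent of $E$.

**Theorem 4.4.** *For all $N\ge 1$, $r_N(E)\ge L/(e\pi N)$. For $N\ge CL/h$, $r_N(E)\le CL/N$.*

*Proof.* We use basic potential theory as in [Ran95]. Let
$$g(\zeta)=\int\ln|\zeta-y|\,d\omega(y)-\ln\operatorname{cap}E$$
be the Green function. It is continuous, vanishes on $E$, is positive and harmonic elsewhere, and increases with $|\operatorname{Im}\zeta|$. By the Poisson representation, every positive harmonic function $H$ on the upper half-plane has the property that
$$H(x+it)/t\ \text{ is nonincreasing in }t>0.\tag{4.1}$$

*Lower bound.* For $x$ in the interior of $E$, $g(x+it)/t\to\pi\omega'(x)$ as $t\to0$. So (4.1) gives $g(x+it)\le\pi\omega'(x)t$. Take $P$ as in Definition 3.1, with denominator $1$. Lemma 3.3 and the Bernstein–Walsh inequality give
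$$t\le|P(x+it)|\le\|P\|_E\,e^{N\pi\omega'(x)t}.$$
Set $t=1/(N\pi\omega'(x))$ and optimize over $x$.

*Upper bound.* Let $K$ be a large absolute constant and suppose $N\ge KL/h$. Rescale so that $KL/N=1$. Then every component of $E$ has length at least $1$, and $N\omega'\ge K$. Let $T$ be the Chebyshev polynomial of $E$ of degree $N$. It suffices to show that $|T'(z)|\ge1$ at each zero $z$.

As in [CSZ17], we compare $Ng$ with $g_T=\ln|T+\sqrt{T^2-1}|$, taking the branch with $g_T\ge0$. By [CSZ17, §2], $g_T$ vanishes on $E$ and equals $\int\ln|\zeta-y|\,d\tau(y)$ plus a constant. Here $\tau$ is $N$ times the equilibrium measure of $T^{-1}([-1,1])$. It is supported in the convex hull of $E$ and gives mass at most $1$ to each gap of $E$.

Put $\zeta=z+i$. Since $g_T(z+it)/t\to|T'(z)|$ as $t\to0$, (4.1) gives $|T'(z)|\ge g_T(\zeta)$. Let $a$ be a point of $E$ nearest to $z$, and put $d=|z-a|$ and $R=2+d$. Let $I\subset E$ be an interval of length $1$ containing $a$. We will show that
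$$Ng(\zeta)\ge cK\ln R,\qquad Ng(\zeta)-g_T(\zeta)\le C\ln R,\tag{4.2}$$
with $c,C$ independent of $K$. For large $K$ this gives $g_T(\zeta)\ge1$, as required.

*First inequality in (4.2).* Since $g(a)=0$, the mean of $Ng$ on the circle of radius $R$ about $a$ is
$$N\int\ln^+\frac R{|y-a|}\,d\omega(y)\ge N\omega(I)\ln R\ge K\ln R.$$
By monotonicity in the imaginary part, $Ng(x+iR)\ge K\ln R$ for some real $x$ with $|x-z|\le2R$. Harnack's inequality in the upper half-plane gives $Ng(z+iR)\ge cK\ln R$.

Let $t=\max\{1,d/2\}$, so that $R/4\le t\le R$. By (4.1), $g(z+it)\ge g(z+iR)/4$. This settles the case $d\le2$. If $d>2$, Harnack's inequality in the disk of radius $d$ about $z$ gives $g(z+it)\le3g(z)\le3g(\zeta)$.

*Second inequality in (4.2).* Let $\nu$ be the restriction of $\tau$ to the gaps. Form $\tilde\nu$ by spreading the mass of each gap $(\alpha,\beta)$ uniformly over $[\alpha-1,\alpha]\subset E$. The intervals $[\alpha-1,\beta]$ have disjoint interiors. Hence $\tilde\nu$ has density at most $1$, and $F(y)=(\tilde\nu-\nu)((-\infty,y])$ has compact support and values in $[0,1]$.

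Define
$$V(\xi)=\int\ln|\xi-y|\,d(\nu-\tilde\nu)(y).$$
This function is continuous, because the density of $\tau$ has at worst inverse square root singularities, and it vanishes at infinity. Integration by parts gives
$$V(x+i)=\int F(y)\,\kappa(y-x)\,dy,\qquad\kappa(u)=\frac u{1+u^2}.$$
Therefore, for real $x$,
$$|V(x+i)-V(\zeta)|\le\int|\kappa(y-x)-\kappa(y-z)|\,dy\le C\ln(2+|x-z|).$$
For the last step, bound the two terms separately when $|y-z|\le2+2|x-z|$, and use $|\kappa'(u)|\le u^{-2}$ elsewhere. Also,
$$V(x)-V(x+i)\le\int\tfrac12\ln\big(1+(x-y)^{-2}\big)\,d\tilde\nu(y)\le\pi.$$
So $V(x)\le V(\zeta)+C_1\ln(2+|x-z|)$ for all real $x$, with $C_1$ absolute.

Let $g_I$ be the Green function of $I$. Its explicit formula gives
$$2+|x-z|\le R(1+|x-a|)\le2Re^{g_I(x)},\qquad e^{g_I(\zeta)}\le4R.$$
The function $Ng-g_T+V-C_1g_I$ is continuous, and it is harmonic off $E$ because the masses in the gaps cancel. It tends to $-\infty$ at infinity. On $E$ it equals $V-C_1g_I\le V(\zeta)+C_1\ln(2R)$. Applying the maximum principle at $\zeta$ gives
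$$Ng(\zeta)-g_T(\zeta)\le C_1\ln(8R^2)\le5C_1\ln R.\qquad∎$$

By Theorems 3.5 and 3.11, once $k\ge CL/h$, the best possible error from $k$ products on large matrices with eigenvalues in $E$ is of order $L/k$, and SLQ attains it.

### 4.3. Fractal spectra

The exponent of the rate can improve even on sets with no isolated points. Let $\phi(x)=x^2-6$, and let $E$ be the Cantor set of points whose forward orbit stays in $[-3,3]$. Every preimage of a point of $[-3,3]$ is real, with modulus between $\sqrt3$ and $3$. So the $j$th iterate $P$ of $\phi$ has $2^j$ real zeros, and $|P'|\ge(2\sqrt3)^j$ at each of them by the chain rule. Since $\|P\|_E\le3$, we get $r_{2^j}(E)\le3\cdot12^{-j/2}$. The quadrature error of SLQ is thus $O(s^{-1.79})$ for every matrix with eigenvalues in $E$, where interval-based bounds give $O(s^{-1})$.

## 5. Outlook

We have shown that the resolution of a set determines the Wasserstein error attainable on large matrices with eigenvalues in that set, and that SLQ attains it automatically. The optimality statement has two limits. It concerns the worst case over multiplicities, and it holds in large dimension. The optimal spectrum-dependent cost when sampling error dominates is not determined here. Our constants are also far from tuned, and the behavior of these bounds in finite precision without reorthogonalization remains to be studied.

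## References

[Akh65] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

[AL86] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[And06] V. V. Andrievskii. Constructive function theory on sets of the complex plane through potential theory and geometric function theory. *Surv. Approx. Theory* 2, 2006.

[BDER16] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

[BJM+25] R. Bhattacharjee, R. Jayaram, C. Musco, C. Musco, and A. Ray. Improved spectral density estimation via explicit and implicit deflation. SODA 2025. arXiv:2410.21690.

[BKM22] V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. STOC 2022.

[BL19] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261, 2019.

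[CDL+24] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.

[CSZ17] J. S. Christiansen, B. Simon, and M. Zinchenko. Asymptotics of Chebyshev polynomials, I. Subsets of $\mathbb R$. *Invent. Math.* 208, 2017. arXiv:1505.02604.

[CTU21] T. Chen, T. Trogdon, and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. ICML 2021. arXiv:2105.06595.

[CTU22] T. Chen, T. Trogdon, and S. Ubaru. Randomized matrix-free quadrature: unified and uniform bounds for stochastic Lanczos quadrature and the kernel polynomial method. arXiv:2204.01941.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[DTT98] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Rev.* 40, 1998.

[EKN26] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

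[HMT11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[KV17] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.

[MMRS25] C. Musco, C. Musco, L. Rosenblatt, and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
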